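# Centers of Locally Monotone Complementarity Problems and the Sharpness of the Dual Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shida, Shindoh and Kojima proved that a complementarity problem over a proper cone $C$ has a central trajectory when its graph $\mathcal M$ is maximal monotone and meets $\operatorname{Int}C\times\operatorname{Int}C^*$. We study how far this hypothesis can be localized. If $\mathcal M$ is closed and is locally maximal monotone within that region, then each component of $\mathcal M$ in the region is globally monotone and carries a central trajectory. In dimension $n\ge3$, no smaller full dimensional closed convex cone $K$ can replace $C^*$. Generic finite data in $\operatorname{Int}C\times\operatorname{Int}K$ can then be interpolated by a single locally monotone component of a smooth gradient graph. More generally, let $U$ and $V$ be nonempty open convex sets. All connected, relatively closed, locally maximal monotone subsets of $U\times V$ are monotone if and only if $n\le2$, or $U$ and $V$ recede along a pair of mutually dual cones.

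**Key words** Central Trajectory, Complementarity Problem, Local Monotonicity, Dual Cone, Convex Extension

## 1 Introduction.

The existence theory of central trajectories rests on global assumptions. McLinden [8] and Güler [2] treated maximal monotone operators over the nonnegative orthant, and Shida, Shindoh and Kojima [15] carried the theory over to general cones. Related results replace monotonicity by other global properties, such as pseudomonotonicity [3] or the $P_0$ property with a boundedness condition [17]. A feasible interior-point method, however, inspects the problem only locally, and only at strictly feasible points. **We show that monotonicity is needed only there, and we determine exactly which products of open convex sets share this local-to-global property.**

Let $\mathcal E$ be a Euclidean space of dimension $n\ge1$. A set $\mathcal M\subset\mathcal E\times\mathcal E$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for any two of its points, and *maximal monotone* if it is maximal with this property. We fix the following notation.

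- $C$ is a proper (closed, convex, pointed and full dimensional) cone, and $C^*$ is its dual cone.
- $F$ is a $\theta$-logarithmically homogeneous self-concordant barrier for $C$. Every proper cone has one [10].
- $F^+(y)=\sup_x\{-\langle x,y\rangle-F(x)\}$, and likewise for other convex functions.

The generalized complementarity problem is

$$\textbf{GCP}:\quad\text{Find }(x,y)\in\mathcal M\cap(C\times C^*)\text{ with }\langle x,y\rangle=0.\tag{1}$$

A *$\mu$-center*, where $\mu>0$, is a point of $\mathcal M$ with $y=-\mu F'(x)$. Suppose that $\mathcal M$ is maximal monotone and meets $\operatorname{Int}C\times\operatorname{Int}C^*$. By [15, Theorem 1.2], there is exactly one $\mu$-center, it is continuous in $\mu$, and it is the unique minimizer over $\mathcal M$ of

$$f_\mu(x,y)=\langle x,y\rangle+\mu\big(F(x)+F^+(y)\big).$$

**Definition 1.1.** A set $\mathcal M$ is *locally maximal monotone* at $z\in\mathcal M$ if it coincides with some maximal monotone set in a neighborhood of $z$ ([11]; see also [5]). Let $U,V\subset\mathcal E$ be nonempty, open and convex. A *sheet* of $U\times V$ is a nonempty, connected, relatively closed subset of $U\times V$ that is locally maximal monotone at each of its points. ∎

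For example, let $f$ be a $C^2$ function on $U$ whose Hessian is positive semidefinite on

$$\Omega(f)=\{x\in U:f'(x)\in V\}.$$

The graph of $f'$ over a connected component of $\Omega(f)$ is a sheet. Such a component need not be convex, so one cannot compare two of its points by integrating along a segment.

Our first result localizes the theorem of [15].

**Theorem 1.2.** *Let $\mathcal M\subset\mathcal E\times\mathcal E$ be closed. Let $\mathcal S$ be a connected component of $\mathcal M\cap(\operatorname{Int}C\times\operatorname{Int}C^*)$, and assume that $\mathcal M$ is locally maximal monotone at every point of $\mathcal S$. Then:*

(i) *$\mathcal S=\mathcal M'\cap(\operatorname{Int}C\times\operatorname{Int}C^*)$ for some maximal monotone set $\mathcal M'$.*

(ii) *For every $\mu>0$, $\mathcal S$ contains exactly one $\mu$-center. It is continuous in $\mu$ and minimizes $f_\mu$ over $\mathcal S$.*

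(iii) *These centers remain bounded as $\mu\searrow0$, and their accumulation points solve the GCP (1).*

In particular, let $T:C\to\mathcal E$ be continuous, and call $x\in\operatorname{Int}C$ strictly feasible if $T(x)\in\operatorname{Int}C^*$. If a strictly feasible point exists and $T$ is monotone near each such point, then the complementarity problem for $T$ has a solution.

The second result shows that uniqueness of centers and global monotonicity both fail as soon as the dual cone is made smaller.

**Theorem 1.3.** *Let $n\ge3$, and let $K$ be a full dimensional closed convex cone that does not contain $C^*$. Put $U=\operatorname{Int}C$ and $V=\operatorname{Int}K$. There is a vector $b\ne0$ with the following property. Let $(x_1,y_1),\dots,(x_m,y_m)\in U\times V$ satisfy*

$$\langle x_i,y_i\rangle>0\ \text{ for all }i,\qquad x_i-x_j\notin\mathbb Rb\ \text{ for }i\ne j.$$

*Then there is a $C^\infty$ function $f:\mathcal E\to\mathbb R$ such that:*

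(i) *the Hessian of $f$ is positive definite on $\Omega(f)$;*

(ii) *$f'(x_i)=y_i$ for all $i$, and $x_1,\dots,x_m$ lie in one connected component of $\Omega(f)$.*

If $K\subsetneq C^*$, the condition $\langle x_i,y_i\rangle>0$ holds automatically. We may then take $y_i=-\mu F'(x_i)$, with generic $x_i$ in the nonempty open set where $-F'(x)\in\operatorname{Int}K$. Thus a single sheet can contain arbitrarily many centers for the same $\mu$, however close $K$ is to $C^*$.

The restriction $n\ge3$ is necessary. The complete classification is as follows.

**Theorem 1.4.** *For nonempty open convex sets $U,V\subset\mathcal E$, the following are equivalent.*

(a) *Every sheet of $U\times V$ is monotone.*

(b) *If $f\in C^2(U)$ has a positive semidefinite Hessian on $\Omega(f)$, then its restriction to any connected component of $\Omega(f)$ extends to a convex function $\mathcal E\to\mathbb R\cup\{\infty\}$.*

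(c) *Either $n\le2$, or there is a closed convex cone $\Gamma$ with $U+\Gamma\subset U$ and $V+\Gamma^*\subset V$.*

For $n\ge3$, this characterizes $C^*$ as the smallest full dimensional closed convex cone $K$ for which all sheets of $\operatorname{Int}C\times\operatorname{Int}K$ are monotone.

It is classical that a continuous, locally monotone map on a convex set is monotone. László and Viorel [7] studied versions with small exceptional sets. The closest earlier work is that of Khanh, Khoa, Martínez-Legaz and Mordukhovich [4]. They proved that a locally monotone operator on the real line with a path-connected graph is monotone, which gives (a) for $n=1$. They also showed that local monotonicity alone is insufficient for set-valued operators in the plane, and they obtained a result in Hilbert spaces under global hypomonotonicity. Theorem 1.4 assumes no global inequality and restricts both $x$ and $y$.

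Two classical ideas enter our proofs. Section 2 uses path lifting in the manner of global implicit function theorems [12]; see [6] for continuation in monotone complementarity problems. The planar argument in Section 4 uses shortest paths, as in a well-known proof of Tietze's theorem on locally convex sets [16].

## 2 Proof of Theorem 1.2

We first collect the known facts that we need. Write $\|h\|_x=\langle F''(x)h,h\rangle^{1/2}$, and let $N_B$ denote the normal cone operator of $B$.

**Lemma 2.1.**

(1). [9], [14, Chapter 12]: *Every monotone set lies in a maximal one. If $\mathcal M'$ is maximal monotone and $\varepsilon>0$, then $(x,y)\mapsto x+\varepsilon y$ is a bi-Lipschitz homeomorphism of $\mathcal M'$ onto $\mathcal E$.*

(2). [14, Chapter 12]: *If $T$ is continuous and monotone on a closed ball $B$, then $T+N_B$ is maximal monotone. A sum of two maximal monotone operators is maximal if the domain of one meets the interior of the domain of the other. A maximal monotone operator that is strongly monotone has exactly one zero.*

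(3). [10, Chapter 2]: *For $x\in\operatorname{Int}C$, $\|\cdot\|_x$ is a norm, and $x+h\in C$ whenever $\|h\|_x\le1$. Moreover, $-F'(x)\in\operatorname{Int}C^*$ and $\langle x,-F'(x)\rangle=\theta$.*

(4). [1, Theorem 4.10]: *Consider a local homeomorphism of Hausdorff spaces and a homotopy of paths with fixed ends in its target. If all these paths lift from a given initial point, then their lifts have the same end point.* ∎

By (1), a locally maximal monotone set is locally connected by Lipschitz paths. Hence the set $\mathcal S$ of Theorem 1.2 is a sheet, and any two points of a sheet are joined in it by a Lipschitz path. Along every such path,

$$\langle\dot x,\dot y\rangle\ge0\quad\text{almost everywhere}.\tag{2}$$

Part (3) of the lemma gives

$$|\langle y,h\rangle|\le\langle x,y\rangle\,\|h\|_x\qquad(y\in C^*).\tag{3}$$

It also gives $|h|\le\text{const}\cdot\|h\|_x$ on bounded subsets of $\operatorname{Int}C$, because $C$ is pointed.

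We say that a sheet has the *mean value property* if, for any two of its points $z_0=(x_0,y_0)$ and $z_1=(x_1,y_1)$ and any $\varepsilon>0$, it contains a Lipschitz path from $z_0$ to $z_1$ with

$$\langle y_0,x_1-x_0\rangle-\varepsilon\ \le\ \int\langle y,dx\rangle\ \le\ \langle y_1,x_1-x_0\rangle+\varepsilon.\tag{4}$$

Such a sheet is monotone. We obtain these paths by intersecting the sheet with a family of gradient graphs of concave functions.

Let $\mathcal S$ be a sheet of $\operatorname{Int}C\times\operatorname{Int}C^*$, and let $P$ be a nonempty compact subset of $\operatorname{Int}C\times\operatorname{Int}C^*$. For every sufficiently small $\alpha>0$,

$$a(z):=y+\alpha F'(x)\in\operatorname{Int}C^*\qquad\text{for all }z=(x,y)\in P.$$

Fix such an $\alpha$. Let $A$ be the convex hull of $a(P)$, and choose $R>0$ with $\langle a,x\rangle\le R$ for $a\in A$ and $(x,y)\in P$. Take a smooth concave function $Q:\mathbb R\to\mathbb R$ that equals the identity on $(-\infty,R]$ and is constant on $[R+1,\infty)$. Define

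$$G_a(x)=Q(\langle a,x\rangle)-\alpha F(x),\qquad G_\lambda=(1-t)G_a+tG_{a'}$$

for $\lambda=(a,a',t)\in\Lambda:=A\times A\times[0,1]$. Then $G'_\lambda(x)\in\operatorname{Int}C^*$, and

$$G'_{a(z)}(x)=y\qquad\text{for }z=(x,y)\in P.\tag{5}$$

The map $G'_\lambda(x)+\alpha F'(x)$ is smooth in $(\lambda,x)$ up to the boundary of $C$. It vanishes outside a bounded subset of $C$ that does not depend on $\lambda$. Therefore, for some constant $\kappa$,

$$\langle G''_\lambda(x)h,h\rangle\le-\alpha\|h\|_x^2,\qquad
|\langle\partial_\lambda G'_\lambda(x)\dot\lambda,h\rangle|\le\kappa|\dot\lambda|\,\|h\|_x.\tag{6}$$

**Lemma 2.2.** *Every connected component of*

$$Z=\{(\lambda,x)\in\Lambda\times\operatorname{Int}C:(x,G'_\lambda(x))\in\mathcal S\}$$

*is the graph of a locally Lipschitz map defined on all of $\Lambda$.*

*Proof:* We first show that the projection $Z\to\Lambda$ is a local homeomorphism. Fix $(\lambda_0,x_0)\in Z$. In a neighborhood $W$ of $(x_0,G'_{\lambda_0}(x_0))$, the sheet coincides with the graph of a maximal monotone operator $T$. Choose a closed ball $B\subset\operatorname{Int}C$ centered at $x_0$ such that $(x,G'_\lambda(x))\in W$ for $x\in B$ and $\lambda$ near $\lambda_0$.

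By Lemma 2.1 (2) and (6), $T-G'_\lambda+N_B$ is maximal and strongly monotone, with a modulus $c>0$ independent of $\lambda$. Its unique zero $\xi(\lambda)$ satisfies $\xi(\lambda_0)=x_0$ and

$$c\,|\xi(\lambda)-\xi(\lambda')|\le\max_B|G'_\lambda-G'_{\lambda'}|.$$

Thus $\xi(\lambda)\in\operatorname{Int}B$ for $\lambda$ near $\lambda_0$, and near $(\lambda_0,x_0)$ the set $Z$ is the graph of the Lipschitz map $\xi$.

Next we lift segments. Let $\lambda(s)$ be an affine path in $\Lambda$, and let $x(s)$ be a lift defined for $0\le s<\bar s$. Applying (2) and (6) to $y(s)=G'_{\lambda(s)}(x(s))$, we obtain

$$\alpha\|\dot x\|_x^2\le\kappa|\dot\lambda|\,\|\dot x\|_x.$$

So $\|\dot x\|_x$ is bounded. Fix $e\in\operatorname{Int}C^*$. By (3), both $F(x(s))$ and $\log\langle e,x(s)\rangle$ have bounded derivatives. Hence $x(s)$ stays in a compact subset of $\operatorname{Int}C$, is Lipschitz, and has a limit at $\bar s$. The limit gives a point of $Z$ because $\mathcal S$ is relatively closed, and the local argument continues the lift.

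Consequently every polygonal path in $\Lambda$ lifts, uniquely, from any initial point above it. Two polygonal paths with the same ends are homotopic through their convex combinations. By Lemma 2.1 (4), the end point of a lift therefore does not depend on the path. It follows that each point of $Z$ lies on a section over $\Lambda$ that agrees locally with maps $\xi$ as above. These sections are connected, open in $Z$, and pairwise disjoint or equal. They are thus the components of $Z$. ∎

**Lemma 2.3.** *Every sheet of $\operatorname{Int}C\times\operatorname{Int}C^*$ has the mean value property.*

*Proof:* Let $P$ be a path in $\mathcal S$ from $z_0$ to $z_1$, and put $a_i=a(z_i)$. By (5), $Z$ contains the three sets

$$\{((a(z),a_1,0),x):z=(x,y)\in P\},\quad
\{((a_1,a_1,t),x_1):t\in[0,1]\},\quad
\{((a,a_1,1),x_1):a\in A\}.$$

Their union is connected, so it lies on one section $\xi$. Put

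$$x(t)=\xi(a_0,a_1,t),\qquad y(t)=(1-t)G'_{a_0}(x(t))+tG'_{a_1}(x(t)).$$

This is a Lipschitz path in $\mathcal S$ from $z_0$ to $z_1$. By (2) and concavity,

$$0\le\langle\dot x,\dot y\rangle\le\langle\dot x,G'_{a_1}(x)-G'_{a_0}(x)\rangle.$$

Hence $\langle G'_{a_0}(x),\dot x\rangle\le\langle y,\dot x\rangle\le\langle G'_{a_1}(x),\dot x\rangle$. The outer terms integrate to

$$G_{a_i}(x_1)-G_{a_i}(x_0)=\langle y_i,x_1-x_0\rangle+\alpha\big(\langle F'(x_i),x_1-x_0\rangle-F(x_1)+F(x_0)\big).$$

Taking $\alpha$ small gives (4). ∎

**The Proof of Theorem 1.2.**

(i) By Lemma 2.3, $\mathcal S$ is monotone, so it lies in a maximal monotone set $\mathcal M'$. Let $z=(x,y)\in\mathcal M'\cap(\operatorname{Int}C\times\operatorname{Int}C^*)$. Apply Lemma 2.2 with $P$ consisting of $z$ and one point of $\mathcal S$. By (5), $Z$ is nonempty, so $\mathcal S$ contains a point $(x',G'_{a(z)}(x'))$. Both this point and $z$ lie in $\mathcal M'$ and on the gradient graph of the strictly concave function $G_{a(z)}$. Thus $x'=x$ and $z\in\mathcal S$.

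(ii) Apply [15, Theorem 1.2] to $\mathcal M'$ and use (i).

(iii) Fix $(x_0,y_0)\in\mathcal S$. By monotonicity, the $\mu$-center $(x,y)$ satisfies

$$\langle x,y_0\rangle+\langle x_0,y\rangle\le\langle x_0,y_0\rangle+\theta\mu.$$

This bounds the centers for $\mu\le1$. Their accumulation points as $\mu\searrow0$ solve (1), since $\mathcal M$ is closed and $\langle x,y\rangle=\theta\mu$. ∎

## 3 Proof of Theorem 1.3

Call $\bar y\in\partial V$ *regular* if $V$ has exactly one supporting hyperplane there. The closure of $V$ is the intersection of the supporting half-spaces at its regular points [13, Theorem 18.8]. Let $b$ be an outer normal at a regular point $\bar y$. As $\delta\searrow0$, the open sets $(V-\bar y)/\delta$ increase to the half-space $\{v:\langle b,v\rangle<0\}$. Hence, for every compact subset $D$ of this half-space,

$$\bar y+\delta D\subset V\quad\text{for all small }\delta>0.\tag{7}$$

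We state the construction for general $U$ and $V$, since Section 4 needs it too. Each data point is placed on its own arm of a star. All failure of convexity is confined to places where the gradient has left $V$.

**Lemma 3.1.** *Let $\bar y$ be a regular point of $\partial V$ with outer normal $b$. Assume that $c\in\mathcal E$ and $\gamma\in\mathbb R$ satisfy*

$$\langle c,b\rangle=1,\qquad\langle c,x\rangle>\gamma\ \text{ on }U.\tag{8}$$

*Fix $x_0\in U$, put $\bar x=x_0-(\langle c,x_0\rangle-\gamma)b$, and write $x=\bar x+t(x)b+p(x)$ with $p(x)\in c^\perp$. Let $(x_i,y_i)\in U\times V$, $1\le i\le m$, satisfy:*

(A) *$\langle x_i-\bar x,y_i-\bar y\rangle>0$;*

(B) *the segments $I_i=[0,p(x_i)]$ pairwise meet only at $0$.*

*Then some $C^\infty$ function $f:\mathcal E\to\mathbb R$ has properties* (i) *and* (ii) *of Theorem 1.3.*

*Proof:* By translating $x$ and adding a linear function to $f$, we may assume $\bar x=\bar y=0$. Then $t>0$ on $U$, $\langle b,y\rangle<0$ on $V$, and $p(x_0)=0$. Put

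$$d_i=\tfrac12\langle x_i,y_i\rangle>0,\qquad\ell_i(x)=\langle y_i,x\rangle-d_i.$$

*Cutoff functions.* The compact set $J_i=\{p\in I_i:\ell_i(p)\ge0\}$ does not contain $0$, so it misses $I_j$ for $j\ne i$. Choose smooth functions $\chi_i$ on $c^\perp$ with pairwise disjoint compact supports, such that $\chi_i=1$ on an open set $O_i\supset J_i$ and the support of $\chi_i$ misses $I_j$ for $j\neq i$.

There is a smooth convex function $w_i\ge0$ on $c^\perp$ that vanishes near $I_i$ and satisfies, for some $\eta>0$,

$$w_i(p)-\ell_i(p)\ge\eta(1+|p|)\qquad(p\notin O_i).\tag{9}$$

Indeed, for small $r>0$ the set $\{p:\operatorname{dist}(p,I_i)\le3r,\ \ell_i(p)\ge0\}$ lies in $O_i$. Mollify $\max\{0,\operatorname{dist}(p,I_i)-2r\}$ with a symmetric kernel of radius $r$. The result is convex and vanishes near $I_i$. By Jensen's inequality, it is at least $\operatorname{dist}(p,I_i)/3$ where this distance is at least $3r$. A large multiple of it satisfies (9).

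Let $N_i$ be an open neighborhood of $I_i$ on which $w_i$ and all $\chi_j$ with $j\ne i$ vanish. Put $N=\bigcup_iN_i$.

*The function.* Choose a smooth $\omega$ with compact support in $N$ such that $\omega>\max_{0\le i\le m}t(x_i)$ on $\bigcup_iI_i$. Define

$$f_0(x)=\phi\big(t-\omega(p)\big)+L|p|^2,\qquad\phi(s)=\sqrt{1+s^2}.$$

Its second differential is

$$\phi''\,(dt-d\omega)^2-\phi'\,\omega''[dp,dp]+2L|dp|^2.$$

Since $|\phi'|<1$ and $\phi''>0$, this is positive definite everywhere for large $L$. Fix such an $L$. Note that $\langle b,f_0'(x)\rangle$ has the sign of $t-\omega(p)$.

For $\delta>0$, put $\tilde y_i=y_i-\delta f_0'(x_i)$ and $\tilde\ell_i(x)=\langle\tilde y_i,x\rangle-d_i$. For small $\delta$ we have $\langle b,\tilde y_i\rangle<0$ and $\tilde\ell_i(x_i)>d_i/2$, and (9) gives

$$\tilde\ell_i(x)\le\tilde\ell_i(p)<w_i(p)\qquad\text{whenever }t\ge0\text{ and }p\notin O_i.\tag{10}$$

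Let $\rho_i$ be smooth and convex, with $\rho_i=0$ on $(-\infty,0]$ and $\rho_i'=1$ on $[d_i/2,\infty)$. Define

$$g_i(x)=w_i(p)+\rho_i\big(\tilde\ell_i(x)-w_i(p)\big),\qquad
f(x)=\delta f_0(x)+\sum_{i=1}^m\chi_i(p)g_i(x).$$

Each $g_i$ is convex, because $0\le\rho_i'\le1$ and $\rho_i''\ge0$.

*Property* (i). Let $x\in U$. If $p\in O_i$, then $f=\delta f_0+g_i$ near $x$, and the Hessian is positive definite. If $p$ lies in no $O_i$, then (10) shows that near $x$

$$f=\delta f_0+\sum_i\chi_i(p)w_i(p).$$

When $p\in N$, the sum vanishes near $x$, and the Hessian is again positive definite. When $p\notin N$, we have $\omega(p)=0<t$. The sum does not depend on $t$, so $\langle b,f'(x)\rangle>0$ and $x\notin\Omega(f)$.

*Property* (ii). The segment $[x_0,x_i]$ lies in $U$ and projects onto $I_i$. By (10) and the choice of $N_i$, we have $f=\delta f_0+\rho_i\circ\tilde\ell_i$ near this segment. On the segment, with $s=\rho_i'(\tilde\ell_i(x))\in[0,1]$,

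$$f'(x)=(1-s)\,\delta f_0'(x)+s\big(y_i+\delta f_0'(x)-\delta f_0'(x_i)\big).$$

Here $t<\omega(p)$, so (7) gives $\delta f_0'(x)\in V$ for small $\delta$, uniformly on the segment. The vector in the last parentheses also lies in $V$ for small $\delta$. By convexity of $V$, we get $[x_0,x_i]\subset\Omega(f)$. Finally, $s=1$ at $x_i$, so $f'(x_i)=y_i$. ∎

**The Proof of Theorem 1.3.** Since $C^*\not\subset K$, there are a regular point $\bar y\in\partial K$ with outer normal $b$ and a vector $c\in C^*$ such that $\langle c,b\rangle=1$. Thus (8) holds with $\gamma=0$.

Positive multiples of $\bar y$ are regular with the same normal. We can therefore take $\bar y$ and $x_0\in\operatorname{Int}C$ so close to $0$ that (A) holds.

Let $\Pi$ be the projection onto $c^\perp$ along $b$. The points $\Pi x_1,\dots,\Pi x_m$ are distinct, and $\dim c^\perp\ge2$. Perturb $x_0$ so that $\Pi x_0$ lies on no line through two of them. Since $p(x_i)=\Pi x_i-\Pi x_0$, condition (B) holds, and Lemma 3.1 applies. ∎

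## 4 Proof of Theorem 1.4

The two alternatives in (c) need different arguments. The cone condition reduces to Lemma 2.3 by homogenization.

**Lemma 4.1.** *If $U+\Gamma\subset U$ and $V+\Gamma^*\subset V$ for a closed convex cone $\Gamma$, then every sheet $\mathcal S$ of $U\times V$ has the mean value property.*

*Proof:* Join $z_0$ to $z_1$ by a path $P$ in $\mathcal S$. Choose compact convex sets $X\subset U$ and $Y\subset V$ with $P\subset\operatorname{Int}X\times\operatorname{Int}Y$. Put

$$g(x)=\min_{u\in X}\ \sup_{y\in Y+\Gamma^*}\langle u-x,y\rangle.$$

This is a closed proper convex function with domain $X+\Gamma$. The formula for the conjugate of an infimal convolution shows that $g^+$ has domain $Y+\Gamma^*$. Let $U_0\subset U$ and $V_0\subset V$ be the interiors of these two domains.

Let $\tilde C\subset\mathcal E\times\mathbb R^2$ be the closed cone generated by $\{(x,1,r):r\ge g(x)\}$. Then $(y,s,1)\in\tilde C^*$ if and only if $s\ge g^+(y)$. Both cones have interior points, so $\tilde C$ is proper. Moreover,

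$$(x,1,r)\in\operatorname{Int}\tilde C\iff x\in U_0,\ r>g(x),$$
$$(y,s,1)\in\operatorname{Int}\tilde C^*\iff y\in V_0,\ s>g^+(y).$$

Let $\mathcal S_0$ be the component of $\mathcal S\cap(U_0\times V_0)$ containing $P$, and put

$$\tilde{\mathcal S}=\{((x,1,r),(y,s,1)):(x,y)\in\mathcal S_0,\ r>g(x),\ s>g^+(y)\}.$$

This set is relatively closed in $\operatorname{Int}\tilde C\times\operatorname{Int}\tilde C^*$. It is connected because $g$ and $g^+$ are continuous on $U_0$ and $V_0$. Locally it is the product of $\mathcal S_0$ with two maximal monotone lines. Hence it is a sheet, and Lemma 2.3 applies to it. The added coordinates contribute the same increment of $r$ to all three terms in (4). Projecting the path to $\mathcal S$ therefore proves the lemma. ∎

**Lemma 4.2.** *If $n\le2$, every sheet $\mathcal S$ of $U\times V$ has the mean value property.*

*Proof:* The case $n=1$ follows from the case $n=2$ by taking the product with the maximal monotone line $\{0\}\times\mathbb R$. Let $n=2$, and join distinct points $z_0,z_1$ by a Lipschitz path $P$ in $\mathcal S$.

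*Step 1: Regularization.* Choose compact convex sets $X\subset U$ and $Y_0\subset V$ with $P\subset\operatorname{Int}X\times\operatorname{Int}Y_0$. The function $v=\operatorname{dist}(\cdot,Y_0)$ is convex, and it is $C^1$ outside $Y_0$. Choose $\delta>0$ with $Y:=\{v\le\delta\}\subset V$.

Put $R_\varepsilon(x,y)=(x+\varepsilon y,y+\varepsilon x)$. For small $\varepsilon\in(0,1)$, we have $R_\varepsilon P\subset X\times Y_0$ and $X\times Y\subset R_\varepsilon(U\times V)$. Hence

$$D=R_\varepsilon\mathcal S\cap(X\times Y)$$

is compact. By Lemma 2.1 (1), $R_\varepsilon\mathcal S$ is locally the graph of a map $T$ on an open set. Expanding the inner product gives, with $c=\varepsilon/4$,

$$\langle x-x',T(x)-T(x')\rangle\ge c\big(|x-x'|^2+|T(x)-T(x')|^2\big).\tag{11}$$

In particular, $T$ is $(1/c)$-Lipschitz. For any Lipschitz path $z$ from $z_0$ to $z_1$,

$$\int_{R_\varepsilon z}\langle y,dx\rangle=(1-\varepsilon^2)\int_z\langle y,dx\rangle+\Big[\varepsilon^2\langle x,y\rangle+\tfrac\varepsilon2(|x|^2+|y|^2)\Big]_{z_0}^{z_1}.$$

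Since $\varepsilon$ can be arbitrarily small, it suffices to join $R_\varepsilon z_0$ to $R_\varepsilon z_1$ in $D$ by a path that satisfies (4) with no error term. Rename these two points $(x_0,y_0)$ and $(x_1,y_1)$, so that $y_0,y_1\in Y_0$.

*Step 2: A shortest path.* Among the Lipschitz paths in $D$ with these ends, choose one whose $x$-component is shortest. It exists by the uniform Lipschitz bound on the maps $T$ and the Arzelà–Ascoli theorem. Parametrize it by the arc length $s\in[0,L]$ of $x$.

We claim that near every $s_0$ there is an increasing bi-Lipschitz parameter $\tau$ in which

$$x=x(s_0)+\tau u+k(\tau)b,\qquad\langle b,y-\bar y\rangle\ge0\ \text{ for all }\bar y\in Y_0,\tag{12}$$

where $u$ and $b$ are fixed vectors and $k$ is convex and Lipschitz.

If $v(y(s_0))<\delta$, then $T$ lifts all nearby chords of the path into $D$, because $X$ is convex. So $x$ is straight near $s_0$, and (12) holds with $b=0$. This case includes $s_0=0$ and $s_0=L$.

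Suppose that $v(y(s_0))=\delta$. Put $b=v'(y(s_0))$, and call $b$ the upward direction. Choose a unit vector $u\perp b$, and let $\tau=\langle u,x-x(s_0)\rangle$ be the horizontal coordinate. We have $\langle b,y(s_0)-\bar y\rangle\ge\delta$ for $\bar y\in Y_0$. Hence, on a small disc $B$ about $x(s_0)$,

$$|v'(T(x))-b|<2c,\qquad\langle b,T(x)-\bar y\rangle\ge0\quad(\bar y\in Y_0).$$

Let $x$ and $x'=x-rb$ lie in $B$, with $r>0$, and put $d=T(x)-T(x')$. By (11), $d\ne0$ and $\langle b,d\rangle\ge2c|d|$. Therefore

$$v(T(x))-v(T(x'))\ge\langle v'(T(x')),d\rangle>0.\tag{13}$$

Take $s_1<s_0<s_2$ such that $x(s)\in B$ and $y(s)=T(x(s))$ on $[s_1,s_2]$. By (13), a chord of this arc lifts into $D$ if each of its points lies on or vertically below a point of the arc. Minimality then has two consequences.

- If two points of the arc have the same $\tau$, the subarc between them is a vertical segment.
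- No subarc rises strictly above a nonvertical line through its ends. Otherwise a maximal piece above the line could be replaced by its chord, which is shorter.

By the first statement, $\tau$ is monotone on $[s_1,s_2]$. It is not constant, because by (13) the point $x(s_0)$ is not strictly below any point of the arc. Replacing $u$ by $-u$ if necessary, assume that $\tau$ is nondecreasing.

An ascending vertical piece with $\tau<\tau(s_2)$ would rise above the line from its bottom to $x(s_2)$. A descending vertical piece with $\tau>\tau(s_1)$ would start above the line from $x(s_1)$ to its bottom. Thus the only possible vertical pieces are a descent from $x(s_1)$ and an ascent to $x(s_2)$. By (13), $x(s_0)$ lies on neither. Near $s_0$ the arc is therefore the graph of a function $k$ on an open interval. By the second statement $k$ is convex, and hence locally Lipschitz. This proves (12).

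*Step 3: Propagation of signs.* Fix $\bar y\in Y_0$. On a piece of the form (12), put

$$e(\tau)=\langle u+k'(\tau)b,\ y(\tau)-\bar y\rangle,$$

where $k'$ is the right derivative. By (11) and (12), we have, as measures,

$$de=\langle b,y-\bar y\rangle\,dk'+\Big\langle\frac{dx}{d\tau},\frac{dy}{d\tau}\Big\rangle d\tau\ge0.$$

Let $\dot x(s)$ denote the right derivative, or the left derivative at $s=L$. The sign of $\langle\dot x(s),y(s)-\bar y\rangle$ equals that of $e$. This sign is locally nondecreasing, and hence nondecreasing on $[0,L]$. It is zero at $s=0$ when $\bar y=y_0$, and at $s=L$ when $\bar y=y_1$. Consequently

$$\langle y_0,\dot x\rangle\le\langle y,\dot x\rangle\le\langle y_1,\dot x\rangle$$

along the whole path. Integration gives (4) with no error term. ∎

**The Proof of Theorem 1.4.** Assume (c). By Lemmas 4.1 and 4.2, every sheet has the mean value property, which gives (a). Apply (4) to the graph of $f'$ over a component $\Omega_0$ of $\Omega(f)$. We obtain

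$$f(x_1)-f(x_0)\ge\langle f'(x_0),x_1-x_0\rangle\qquad(x_0,x_1\in\Omega_0).\tag{14}$$

The supremum of the affine tangent functions of $f$ at points of $\Omega_0$ is then the extension required in (b).

Now assume that (c) fails. Then $n\ge3$, and $V+\Gamma^*\not\subset V$ for the recession cone $\Gamma$ of the closure of $U$. So there are a regular point $\bar y\in\partial V$ with outer normal $b$ and a vector $c\in\Gamma^*$ with $\langle c,b\rangle>0$. The linear functionals bounded below on $U$ are dense in $\Gamma^*$ [13, Corollary 14.2.1]. After perturbing and scaling $c$, we may therefore assume (8).

Take $x_0\in U$ and linearly independent $e_1,e_2\in c^\perp$. Choose $\varepsilon>0$ so that $x_i=x_0+\varepsilon e_i\in U$, and let $0<\eta<\varepsilon/t(x_0)$. Since $b,e_1,e_2$ are linearly independent, there are vectors $v_1,v_2$ with

$$\langle b,v_i\rangle=-\eta,\qquad\langle e_i,v_i\rangle=1,\qquad\langle e_j,v_i\rangle=2\quad(j\ne i).$$

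By (7), $y_i=\bar y+\delta v_i\in V$ for small $\delta>0$. Conditions (A) and (B) of Lemma 3.1 hold, whereas

$$\langle x_1-x_2,y_1-y_2\rangle=-2\varepsilon\delta<0.$$

The function given by that lemma violates (b). Its gradient graph over the component containing $x_1$ and $x_2$ is a sheet that violates (a). ∎

## 5 Concluding Remarks.

The usual duality bound also survives localization. Let $f\in C^2(\operatorname{Int}C)$ have a positive semidefinite Hessian wherever $f'(x)\in\operatorname{Int}C^*$, and let $\Omega_0$ be a component of that set. Theorem 1.2, applied to the closure of the graph of $f'$, gives centers $x(\mu)\in\Omega_0$. By (14),

$$f(x(\mu))\le\inf_{\Omega_0}f+\theta\mu,$$

although neither $f$ nor $\Omega_0$ need be convex.

The convexity of the whole solution set, proved in [15] under global maximal monotonicity, does not survive. The map $T(x)=x(x-1)$ on $C=\mathbb R_+$ is increasing on its strictly feasible set $x>1$, but its solutions are $x=0$ and $x=1$.

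Theorem 1.4 concerns products $U\times V$. We have not determined which general open convex subsets of $\mathcal E\times\mathcal E$ have the same local-to-global property.
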